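# Exact Incremental $L_2$-Gain of Primal-Dual Gradient Algorithms with Vector-Valued Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*— For equality-constrained problems with strongly convex costs, the $L_2$-gain of the primal-dual algorithm from primal disturbances to primal states is known to be at most $1/m_{\min}$, where $m_{\min}$ is the smallest modulus of convexity among the agents. We replace this estimate by a formula involving each agent's curvature bounds, the constraint matrix and the time constants. The formula bounds the gain for agents of any dimension, and equals the worst-case incremental gain when the agents have dimension at least two. For costs with Lipschitz gradients it is strictly below $1/m_{\min}$, except on those networks where $1/m_{\min}$ is attained. For such costs we extend the result to dual disturbances with collocated outputs and to augmented Lagrangians. We also show that augmentation can increase the gain.**

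## I. Introduction

When a group of agents runs an optimization algorithm in real time, measurement errors and changing problem data enter the algorithm as inputs. The designer then needs to know how strongly these inputs are amplified, and which parameters reduce the amplification. We study this question for the primal-dual gradient algorithm [2].

### A. Some Relevant Literature

The closest work is that of Simpson-Porco [1]. For $m_i$-strongly convex costs and constraints $Sx=b$, Theorem 4.1 of [1] bounds the primal $L_2$-gain by $1/m_{\min}$. With augmentation gain $K$, Theorem 5.1 of [1] gives $1/\lambda_{\min}(M+S^{\mathsf T}KS)$, where $M=\mathrm{diag}(m_i)$. An equilibrium-independent version appears in [3, Example 3.10].

Exact $\mathcal H_2$ norms are known for quadratic costs [4]. For nonquadratic costs there are results on input-to-state stability [5], exponential stability [6] and contraction [7], including under weaker convexity hypotheses [8], [9]. Recent work studies convergence and contraction through matrix inequalities [10], [11]. To our knowledge, the worst-case gain of a given network over a class of nonquadratic costs has not been determined.

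Several earlier ideas enter our proofs. Writing the dynamics as a gradient system in an indefinite metric goes back to Brayton and Moser [12]. Testing a product of two matrices for negative eigenvalues comes from the theory of quadratic stability [13], including the case of symmetric transfer matrices [14]. Symmetry is also known to make small-gain tests exact for diagonal complex uncertainty [15]. Kharitenko and Scherer [16] prove exactness of a multiplier test by enlarging the dimension of the nonlinearity. Huber functions are familiar worst cases for gradient descent [17], and bounding incremental gains from below by linearization is classical [18].

### B. Bounds vs. Exact Gains

An upper bound can hide the effect of a design choice. The bound $1/m_{\min}$ suggests that constraints and time constants are irrelevant, and its augmented version suggests that augmentation does no harm. For costs with Lipschitz gradients, we will see that the gain itself can contradict both suggestions.

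### C. Contributions

Theorem 4.1 bounds the primal gain for convex costs with curvatures in $[m_i,\ell_i]$. It contains the bound of [1] as the case $\ell_i=\infty$. For agents of dimension $d\ge2$ it gives the exact worst-case incremental gain of every network in our setup. For finite $\ell_i$, Theorem 5.1 extends this to augmentation and to collocated primal and dual inputs and outputs.

For scalar agents, or for the gain around the optimizer considered in [1], our formulas are upper bounds, and we do not claim that they are always attained. In that setting, and for finite $\ell_i$, Corollary 4.4 decides exactly when $1/m_{\min}$ is sharp and finds the true worst-case gain in the limits of fast and slow dual dynamics.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|u\|_T$ for the $L_2[0,T]$ norm, and $\mathrm j=\sqrt{-1}$. We set $1/0=\infty$ and $1/\infty=0$. A matrix $A$ acts on stacked vectors with entries in $\mathbb R^d$ as $A\otimes I_d$.

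For $m<\ell\le\infty$, let $\mathcal F(m,\ell)$ be the set of $C^1$ functions $g:\mathbb R^d\to\mathbb R$ such that $g-\frac m2|\cdot|^2$ is convex and, if $\ell<\infty$, $\frac\ell2|\cdot|^2-g$ is convex. For finite $\ell$, the vector $\psi=\nabla g(p)-\nabla g(p')-m(p-p')$ satisfies [19, Theorem 2.1.5]
$$\psi^{\mathsf T}(p-p')\ge|\psi|^2/(\ell-m).\tag{1}$$

## II. Review of Incremental Gain and Dissipativity

### A. Two Notions of $L_2$-Gain

Consider two trajectories of a control system with locally square-integrable inputs. Let $u$ be the difference of their inputs and $y$ the difference of their outputs. The *incremental gain* $\|\Sigma\|_{\rm inc}$ is the infimum of those $\gamma$ for which $\|y\|_T\le\gamma\|u\|_T$ for all $T$ and all pairs with a common initial state.

For the *gain around an equilibrium* $\|\Sigma\|_{L_2}$, used in [1], the second trajectory is an unforced equilibrium and the first starts anywhere. One then requires $\|y\|_T\le\gamma\|u\|_T+c$, with $c$ depending on the initial state. Statements about $\|\Sigma\|_{L_2}$ presuppose that an equilibrium exists.

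### B. Quadratic Storage Functions

*Lemma 2.1 (**Kalman–Yakubovich–Popov**):* Let $q(z,v)$ be a real quadratic form on $\mathbb R^k\times\mathbb R^k$ whose Hermitian extension satisfies $q(z,\mathrm j\omega z)\ge0$ for all $z\in\mathbb C^k$ and $\omega\in\mathbb R$. Then some real symmetric $P$ satisfies $2z^{\mathsf T}Pv\le q(z,v)$ for all real $z,v$.

This is [20, Theorem 1] for the system $\dot z=-z+u$, with $v=u-z$.

## III. Primal-Dual Algorithm for Distributed Optimization

Each of $n$ agents holds a variable $x_i\in\mathbb R^d$ and a cost $f_i\in\mathcal F(m_i,\ell_i)$, where $\ell_i>0$. The agents minimize $f(x)=\sum_if_i(x_i)$ subject to $Sx=b$. As in [1], $S\in\mathbb R^{r\times n}$ has rank $r$, with $1\le r<n$. The disturbed algorithm is
$$\Sigma:\ \begin{cases}\tau_x\dot x=-\nabla f(x)-S^{\mathsf T}\nu-S^{\mathsf T}K(Sx-b)+w_p\\ \tau_\nu\dot\nu=Sx-b+w_d,\end{cases}\tag{2}$$
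where $\tau_x\in\mathbb R^{n\times n}$ and $\tau_\nu\in\mathbb R^{r\times r}$ are positive diagonal and $K\succeq0$. Throughout, either all $\ell_i$ are finite or all $m_i$ are nonnegative. Solutions are then unique and global, by Lipschitz continuity or by monotonicity, respectively.

Let $z=(x,\nu)$, and let tildes denote differences between two trajectories. A *port* is a nonzero matrix $B=\mathrm{diag}(B_p,B_d)$, whose blocks have $n$ and $r$ rows. It specifies the input difference $u=(u_p,u_d)$ and the collocated output difference $y$ by
$$\tilde w_p=B_pu_p,\qquad\tilde w_d=-B_du_d,\qquad y=B^{\mathsf T}\tilde z.$$
The minus sign has no effect on gains. The *primal port* $E=[I_n\ \ 0]^{\mathsf T}$ gives the map from $w_p$ to $x$, and $B=I$ gives the map from $(w_p,w_d)$ to $(x,\nu)$.

Define $M=\mathrm{diag}(m_i)$, $\Lambda=\mathrm{diag}(\ell_i)$, and
$$\mathcal T=\begin{bmatrix}\tau_x&0\\0&-\tau_\nu\end{bmatrix},\qquad J(H)=\begin{bmatrix}H+S^{\mathsf T}KS&S^{\mathsf T}\\S&0\end{bmatrix}.$$
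If $M\tilde x+\psi$ is the difference of the gradients along the two trajectories, then
$$\mathcal T\dot{\tilde z}=-J(M)\tilde z-E\psi+Bu.\tag{3}$$
Both $\mathcal T$ and $J(M)$ are symmetric, and our exactness results rest on this symmetry.

For finite $\ell_i$, the worst case will be given by the *Huber costs*
$$h_i(p)=\tfrac{\ell_i}2|p|^2-\tfrac{\ell_i-m_i}2\max\{|p|-1,0\}^2,\tag{4}$$
which belong to $\mathcal F(m_i,\ell_i)$.

## IV. $L_2$-Gain Analysis of Primal-Dual Algorithm

Put $Q=S^{\mathsf T}\tau_\nu^{-1}S$ and $X(\omega)=\omega\tau_x-Q/\omega$. For $M\succeq0$, define
$$\Phi(\rho,\omega)=M-\rho I+X(\omega)(\Lambda+\rho I)^{-1}X(\omega),$$
$$\rho_\star=\max\{\rho\ge0:\ \Phi(\rho,\omega)\succeq0\text{ for all }\omega>0\}.\tag{5}$$
Since $\Phi(0,\omega)\succeq0$ and $\Phi+\rho I$ is continuous and nonincreasing in $\rho$, the set in (5) is a compact interval.

*Theorem 4.1 (**Exact Primal-Dual I/O Performance**):* Consider (2) with $K=0$ and the primal port, and let $0\le m_i<\ell_i\le\infty$.

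(i) For every $d\ge1$ and all costs $f_i\in\mathcal F(m_i,\ell_i)$,
$$\|\Sigma\|_{L_2}\le\|\Sigma\|_{\rm inc}\le\frac1{\rho_\star}\le\frac1{m_{\min}}.$$

(ii) For $d\ge2$, the supremum of $\|\Sigma\|_{\rm inc}$ over these costs equals $1/\rho_\star$. If all $\ell_i$ are finite, the costs (4) attain it.

The bound of [1] results from discarding the last term of $\Phi$. That term accounts for the way the constraints pass the motion of a weakly convex agent to other agents, which damp it. The theorem says that for $d\ge2$ no further correction to the incremental bound is possible.

We prove two lemmas in a generality that also covers Section V. In both, $K\succeq0$ and the port $B$ are arbitrary, all $\ell_i$ are finite, and the $m_i$ may have either sign. Define
$$J_-=J(M)-\rho BB^{\mathsf T},\qquad J_+=J(\Lambda)+\rho BB^{\mathsf T},$$
$$N(\rho,\omega)=\begin{bmatrix}J_-&\omega\mathcal T\\\omega\mathcal T&-J_+\end{bmatrix},\qquad\Pi(\rho)=\mathcal T^{-1}J_-\mathcal T^{-1}J_+.$$
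Factoring $\mathcal T$ out of each block row gives
$$\det N(\rho,\omega)=(\det\mathcal T)^2\det(-\Pi(\rho)-\omega^2I).\tag{6}$$

*Lemma 4.2 (**Upper Bound**):* Let $\rho>0$, and suppose that $N(\rho,\omega)$ is nonsingular for all real $\omega$. Then there is $P\succeq0$ such that, for all admissible costs and all $d$, the solutions of (3) satisfy
$$\frac{\mathrm d}{\mathrm dt}\tilde z^{\mathsf T}P\tilde z\le\frac{|u|^2-\rho^2|y|^2}{2\rho}.\tag{7}$$
In particular, both gains are at most $1/\rho$.

*Proof:* By (6), the hypothesis says that $\Pi(\rho)$ has no eigenvalue in $(-\infty,0]$. This is an open condition, so it persists when $J_+$ is replaced by $J_++\delta I$ for a small $\delta>0$. Call the resulting block matrix $N_\delta(\omega)$, and set
$$R=J_++\delta I-J_-=E(\Lambda-M)E^{\mathsf T}+2\rho BB^{\mathsf T}+\delta I\succ0.$$

The symmetric matrix $N_\delta(\omega)$ is never singular, so its inertia is constant. Letting $\omega\to\infty$ in $N_\delta(\omega)/\omega$ shows that it has $n+r$ eigenvalues of each sign. With $Z=J_-+\mathrm j\omega\mathcal T$, we have
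$$\begin{bmatrix}I&I\\0&-\mathrm jI\end{bmatrix}^*N_\delta(\omega)\begin{bmatrix}I&I\\0&-\mathrm jI\end{bmatrix}=\begin{bmatrix}J_-&Z^*\\Z&-R\end{bmatrix}.$$
The block $-R$ accounts for all $n+r$ negative eigenvalues. Its Schur complement therefore satisfies
$$J_-+Z^*R^{-1}Z\succ0\qquad\text{for all }\omega\in\mathbb R.\tag{8}$$

Define $q(z,v)=\xi^{\mathsf T}R^{-1}\xi-\xi^{\mathsf T}z$, where $\xi=-\mathcal Tv-J_-z$. At $v=\mathrm j\omega z$ we have $\xi=-Zz$, so (8) verifies the hypothesis of Lemma 2.1. Summing the resulting inequality over the $d$ coordinates gives
$$\tfrac{\mathrm d}{\mathrm dt}\tilde z^{\mathsf T}P\tilde z\le\xi^{\mathsf T}R^{-1}\xi-\xi^{\mathsf T}\tilde z.$$
By (3), here $\xi=E\psi+B\chi$ with $\chi=\rho y-u$. Dropping $\delta I$ from $R$ and maximizing separately over $E^{\mathsf T}\eta$ and $B^{\mathsf T}\eta$ yields
$$\xi^{\mathsf T}R^{-1}\xi=\max_\eta\,(2\eta^{\mathsf T}\xi-\eta^{\mathsf T}R\eta)\le\psi^{\mathsf T}(\Lambda-M)^{-1}\psi+\frac{|\chi|^2}{2\rho}.$$
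Also $\xi^{\mathsf T}\tilde z=\psi^{\mathsf T}\tilde x+\chi^{\mathsf T}y$. By (1), the terms in $\psi$ contribute a nonpositive amount. The remaining terms, $|\chi|^2/(2\rho)-\chi^{\mathsf T}y$, equal the right side of (7).

To see that $P\succeq0$, take $f_i=\frac{\ell_i}2|\cdot|^2$ and $u=0$. Since $\Lambda+S^{\mathsf T}KS\succ0$ and $S^{\mathsf T}$ is injective, LaSalle's principle applied to $\tilde x^{\mathsf T}\tau_x\tilde x+\tilde\nu^{\mathsf T}\tau_\nu\tilde\nu$ gives $\tilde z\to0$. By (7), $\tilde z^{\mathsf T}P\tilde z$ is nonincreasing, so it is nonnegative at every initial state. Integrating (7) now gives the gain bounds. □

*Lemma 4.3 (**Lower Bound**):* Let $d\ge2$ and $f_i=h_i$. Suppose that $N(\rho,\omega)$ is singular for some $\rho\ge0$ and $\omega\in\mathbb R$. If $B_p=I_n$, or if $N(0,\omega)$ is nonsingular, then $\|\Sigma\|_{\rm inc}\ge1/\rho$.

*Proof:* We may assume that $\gamma=\|\Sigma\|_{\rm inc}$ is finite. In the first two coordinates of $\mathbb R^d$, take the rotating orthonormal frame
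$$e(t)=(\cos\omega t,\sin\omega t),\qquad e_\perp(t)=(\sin\omega t,-\cos\omega t).$$
It satisfies $\dot e=-\omega e_\perp$ and $\dot e_\perp=\omega e$.

Fix $\theta>1$ and set $x_i(t)=\theta e(t)$ for every $i$. This is part of a trajectory of (2): take $w_d=0$, integrate the dual equation, and solve the primal equation for $w_p$. Near this trajectory $h_i$ is smooth. Its Hessian has eigenvalue $m_i$ along $e$ and eigenvalue $m_i+(\ell_i-m_i)/\theta$ along $e_\perp$. Write $\Lambda_\theta=M+(\Lambda-M)/\theta$.

Perturb the input by $u=\varepsilon(u_1\otimes e+u_2\otimes e_\perp)$, with $u_1,u_2$ piecewise continuous. As $\varepsilon\to0$, the quotient $\tilde z/\varepsilon$ converges uniformly on bounded time intervals to the solution of the variational equation. That solution is $\zeta_1\otimes e+\zeta_2\otimes e_\perp$, where $\zeta_1(0)=\zeta_2(0)=0$ and
$$\begin{aligned}\mathcal T\dot\zeta_1&=-J(M)\zeta_1-\omega\mathcal T\zeta_2+Bu_1,\\ \mathcal T\dot\zeta_2&=-J(\Lambda_\theta)\zeta_2+\omega\mathcal T\zeta_1+Bu_2.\end{aligned}\tag{9}$$
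Consequently, for every $T$,
$$\|(B^{\mathsf T}\zeta_1,B^{\mathsf T}\zeta_2)\|_T\le\gamma\|(u_1,u_2)\|_T.\tag{10}$$
By continuity, (10) also holds for (9) with $\theta=1$. We use this value from now on.

Let $(a_1,a_2)\ne0$ be a real null vector of $N(\rho,\omega)$. It is an equilibrium of (9) under the constant input
$$u_1=\rho B^{\mathsf T}a_1,\qquad u_2=-\rho B^{\mathsf T}a_2,$$
whose norm is $\rho$ times the norm of the output. We claim that this equilibrium is reachable from zero and that its output is nonzero.

Suppose first that $B_p=I_n$. The primal states of (9) are directly actuated, and they drive the dual states through the surjective matrix $S$. Hence (9) is controllable. If the output vanished, so would the primal parts of $a_1,a_2$. The primal rows of (9) would then put the dual parts in $\ker S^{\mathsf T}=\{0\}$, a contradiction.

Suppose instead that $N(0,\omega)$ is nonsingular. The state matrix of (9) is $-\mathrm{diag}(\mathcal T,-\mathcal T)^{-1}N(0,\omega)$. Its inverse is a polynomial in it, so every forced equilibrium lies in the reachable subspace. A zero output would give $(a_1,a_2)\in\ker N(0,\omega)$, again a contradiction.

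Steer (9) to $(a_1,a_2)$ in unit time and hold it there. Dividing (10) by $\sqrt T$ and letting $T\to\infty$ gives $1\le\gamma\rho$. □

*Proof of Theorem 4.1:* The inequality $\rho_\star\ge m_{\min}$ is immediate from (5).

Any state of (2) can be reached from an equilibrium in unit time using $w_p$ alone. Indeed, since $S$ is surjective, we can choose a smooth path $x(\cdot)$ with the required endpoints and the required value of $\int(Sx-b)$, and then solve for $w_p$. Prepending this input to a given one shows that $\|\Sigma\|_{L_2}\le\|\Sigma\|_{\rm inc}$.

Assume now that all $\ell_i$ are finite. For $\omega\ne0$, write a null vector of $N(\rho,\omega)$ as $(p_1,\nu_1,p_2,\nu_2)$. The dual rows give $\nu_2=\tau_\nu^{-1}Sp_1/\omega$ and $\nu_1=-\tau_\nu^{-1}Sp_2/\omega$. The primal rows become
$$(M-\rho I)p_1+X(\omega)p_2=0,\qquad X(\omega)p_1=(\Lambda+\rho I)p_2.$$
Thus, for $\omega\ne0$,
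$$N(\rho,\omega)\text{ is singular}\iff\Phi(\rho,|\omega|)\text{ is singular}.\tag{11}$$

Let $0\le\rho<\rho_\star$. Then $\Phi(\rho,\omega)\succeq(\rho_\star-\rho)I$, so $N(\rho,\omega)$ is nonsingular for $\omega\ne0$. For $v\in\ker S$ we have $X(\omega)v\to0$ as $\omega\to0$, and hence $v^{\mathsf T}Mv\ge\rho_\star|v|^2$. The leading blocks of $J_-$ and $J_+$ are therefore positive definite on $\ker S$. Since $S$ has full row rank, both matrices are nonsingular, and so is $N(\rho,0)$. Lemma 4.2 with $\rho\uparrow\rho_\star$ proves (i), which is trivial if $\rho_\star=0$.

Let $\rho>\rho_\star$. For some $\omega>0$ we have $\lambda_{\min}\Phi(\rho,\omega)<0\le\lambda_{\min}\Phi(0,\omega)$. Hence $\Phi(\rho',\omega)$ is singular for some $\rho'\in[0,\rho)$. By (11) and Lemma 4.3, the costs (4) have incremental gain at least $1/\rho$. Letting $\rho\downarrow\rho_\star$ proves (ii).

Finally, suppose that some $\ell_i$ are infinite, and replace each of these by $m_i+k$. The corresponding matrices $\Phi$ decrease to the original one as $k\to\infty$, so the corresponding numbers $\rho_\star^k$ decrease to $\rho_\star$. The smaller cost classes give the lower bound in (ii).

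For the upper bound, for each such $i$ replace $f_i-\frac{m_i}2|\cdot|^2$ by its Moreau envelope with parameter $1/k$. This gives $f_i^k\in\mathcal F(m_i,m_i+k)$ with $\nabla f_i^k\to\nabla f_i$ uniformly on compact sets. A trajectory for $f$ with input $w_p$ is a trajectory for $f^k$ with input $w_p+\nabla f^k(x)-\nabla f(x)$. Apply the bound $1/\rho_\star^k\le1/\rho_\star$ to two such trajectories on $[0,T]$, and let $k\to\infty$. □

We now return to the gain around the optimizer, for any $d\ge1$. Call a real unit eigenvector of $\tau_x^{-1}Q$ a *mode*, and set
$$m_{\rm mode}=\min\{v^{\mathsf T}Mv:\ v\text{ is a mode}\}.$$
Thus $m_{\rm mode}=m_{\min}$ exactly when some mode is supported on the agents with $m_i=m_{\min}$.

*Corollary 4.4 (**Role of Constraints and Time Constants**):* In Theorem 4.1, let all $\ell_i$ be finite.

(i) $\rho_\star>m_{\min}$ if and only if $m_{\rm mode}>m_{\min}$.

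Suppose also that $m_{\min}>0$, and let $\Gamma$ be the supremum of $\|\Sigma\|_{L_2}$ over the admissible costs.

(ii) $\Gamma=1/m_{\min}$ if and only if $m_{\rm mode}=m_{\min}$.

(iii) Replace $\tau_\nu$ by $\epsilon\tau_\nu$. Then $\Gamma$ and $1/\rho_\star$ both tend to $1/m_{\rm mode}$ as $\epsilon\to0$, and to $1/m_{\min}$ as $\epsilon\to\infty$.

*Proof:* Let $v$ be a mode attaining $m_{\rm mode}$, with eigenvalue $\lambda\ge0$. Then $X(\omega)v\to0$ as $\omega\downarrow\sqrt\lambda$, so $\rho_\star\le m_{\rm mode}$.

We also need a compactness fact. Suppose that unit vectors $v_k$ satisfy $X(\omega_k)v_k\to0$. Then $\omega_k$ is bounded, so $(\omega_k^2\tau_x-Q)v_k\to0$, and a subsequence of $v_k$ converges to a mode.

If $\rho_\star=m_{\min}$, choose $\rho_k\downarrow m_{\min}$, frequencies $\omega_k$ and unit vectors $v_k$ with $v_k^{\mathsf T}\Phi(\rho_k,\omega_k)v_k<0$. Then $v_k^{\mathsf T}Mv_k\to m_{\min}$ and $X(\omega_k)v_k\to0$. Compactness gives $m_{\rm mode}=m_{\min}$, which proves (i).

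After a rescaling of frequency, replacing $\tau_\nu$ by $\epsilon\tau_\nu$ replaces $X$ by $\epsilon^{-1/2}X$. The modes do not change. Suppose that $\rho_\star<\rho$ for a fixed $\rho$ along a sequence $\epsilon_k\to0$. Then there are $\omega_k$ and unit vectors $v_k$ with
$$v_k^{\mathsf T}Mv_k+\frac{|X(\omega_k)v_k|^2}{\epsilon_k(\max_i\ell_i+\rho)}<\rho,$$
and compactness gives $m_{\rm mode}\le\rho$. Hence $\rho_\star\to m_{\rm mode}$ as $\epsilon\to0$.

For lower bounds on $\Gamma$, take $f_i=\frac{m_i}2|\cdot|^2$. The frequency response is $(M+\mathrm j\epsilon^{-1/2}X(\omega))^{-1}$. Since $v$ minimizes the Rayleigh quotient of $M$ on $\ker(\lambda\tau_x-Q)$, there is a real $g$ with
$$Mv-m_{\rm mode}v=(\lambda\tau_x-Q)g.$$
As $\omega\downarrow\sqrt\lambda$,
$$(M+\mathrm j\epsilon^{-1/2}X(\omega))(v+\mathrm j\sqrt\epsilon\,\omega g)\to m_{\rm mode}v+\mathrm j\sqrt{\epsilon\lambda}\,Mg.$$
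The test vector has norm at least one, so
$$\rho_\star^2\le\Gamma^{-2}\le m_{\rm mode}^2+\epsilon\lambda|Mg|^2.$$
This gives the first limit in (iii). If $m_{\rm mode}=m_{\min}$ we may take $g=0$, which together with (i) proves (ii). As $\epsilon\to\infty$, the response at $\omega=1$ tends to $M^{-1}$, which gives the second limit. □

Two examples show the size of the improvement.

(i) **Two Agents:** Take $S=[1\ \ {-1}]$, unit time constants, $\Lambda=2I$ and $M=\mathrm{diag}(m_1,1)$ with $0\le m_1\le1$. For $m_1=0$, in the basis $(1,\pm1)/\sqrt2$,
$$2.2\,\Phi(0.2,\omega)=\begin{bmatrix}0.66+\omega^2&-1.1\\-1.1&0.66+(\omega-2/\omega)^2\end{bmatrix}.$$
Since $\omega^2+(\omega-2/\omega)^2\ge4\sqrt2-4$, the determinant is positive. As $\Phi$ is nondecreasing in $m_1$, the gain is at most $5$ for every $m_1\in[0,1]$. The bound of [1] is $1/m_1$.

(ii) **Agreement on a Path:** Let $S^{\mathsf T}$ be the incidence matrix of a path, with $\tau_x=I$, $\tau_\nu=\epsilon I$ and finite $\ell_i$. The modes are discrete cosines, and they satisfy $v_i^2\le2/n$. If all but $s<n/2$ agents have $m_i\ge m>0$, then $m_{\rm mode}\ge m(1-2s/n)$. As $\epsilon\to0$, our bound tends to at most $1/(m(1-2s/n))$, however weakly convex the remaining agents are.

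## V. $L_2$-Gain Analysis of Augmented Algorithms and Dual Disturbances

We now allow augmentation, general ports and nonconvex local costs. Define
$$\rho_B=\inf\{\rho\ge0:\ \Pi(\rho)\text{ has an eigenvalue in }(-\infty,0]\}.$$

*Theorem 5.1 (**Exact Aug. Primal-Dual I/O Performance**):* Let $K\succeq0$, let $B$ be a port, and let $m_i<\ell_i$ with $0<\ell_i<\infty$.

(i) For every $d\ge1$ and all $f_i\in\mathcal F(m_i,\ell_i)$, both gains are at most $1/\rho_B$.

(ii) Suppose that $d\ge2$, and that either $B_p=I_n$ or $M+S^{\mathsf T}KS\succ0$. Then the costs (4) have $\|\Sigma\|_{\rm inc}=1/\rho_B$.

(iii) If $B=E$ and $M+S^{\mathsf T}KS\succeq0$, then $\rho_B$ is given by (5) with $S^{\mathsf T}KS$ added to both $M$ and $\Lambda$.

*Proof:* By (6), Lemma 4.2 applies to every $\rho\in(0,\rho_B)$. This proves (i).

The derivation of (11), and the two paragraphs after it, do not use that $M$ and $\Lambda$ are diagonal when deciding whether $N$ is singular. Applied with $S^{\mathsf T}KS$ added to both, they prove (iii).

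For (ii), the case $\rho_B=\infty$ follows from (i). Otherwise the infimum is attained, by continuity of eigenvalues, so $N(\rho_B,\omega)$ is singular for some $\omega$. If $B_p=I_n$, Lemma 4.3 applies directly. If $M+S^{\mathsf T}KS\succ0$, note that $N(0,\omega)$ does not depend on $B$. It is nonsingular for $\omega\ne0$ by the augmented form of (11), and for $\omega=0$ because $J(M)$ and $J(\Lambda)$ are nonsingular. So Lemma 4.3 applies again. □

For uniform curvature bounds, the gain from all disturbances to all states takes a simple form.

*Corollary 5.2 (**Full Input/Output Map**):* Let $K=0$ and $B=I$, take unit time constants, and let $M=mI$ and $\Lambda=\ell I$ with $0<m<\ell<\infty$. Let $\sigma$ be the smallest of the $r$ singular values of $S$, and set $\rho_0=\frac12(\sqrt{\ell^2+4\sigma^2}-\ell)$. Then $\rho_B$ depends on $S$ only through $\sigma$, and
$$\max\{2/m,\,1/\rho_0\}\le1/\rho_B\le\max\{4/m,\,1/\rho_0\}.$$
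If $\sigma^2\le m\ell/4$, the worst-case values of both gains equal $1/\rho_0$ for every $d\ge1$.

*Proof:* Put $\alpha=\ell+\rho$ and $\beta=m-\rho$. A singular value decomposition of $S$ splits $\Pi(\rho)$ into scalar blocks $\alpha\beta$ and, for each singular value $s$, a $2\times2$ block $\Pi_s$ with
$$p_s(t):=\det(\Pi_s+tI)=t^2+(\alpha\beta-\rho^2-2s^2)t+(s^2+\beta\rho)(s^2-\alpha\rho).$$
This block has no eigenvalue in $(-\infty,0]$ exactly when $p_s>0$ on $[0,\infty)$. Moreover,
$$s^{-2}p_s(s^2t)=s^2(t-1)^2+(\alpha\beta-\rho^2)t-\rho(\alpha-\beta)-\alpha\beta\rho^2/s^2.\tag{12}$$

This expression is negative at $\rho=m/2$, $t=1$. Also $p_\sigma(0)=0$ at $\rho=\rho_0$. Hence $\rho_B\le\min\{m/2,\rho_0\}$. For $\rho\le m/2$ we have $\alpha\beta>0$ and (12) is nondecreasing in $s$, so only $s=\sigma$ matters.

Let $\rho<\min\{m/4,\rho_0\}$. Then $\alpha\rho<\sigma^2$ and $2\alpha\rho<\alpha\beta-\rho^2$. Choose a number $s\in(0,\sigma]$ with $\alpha\rho<s^2<(\alpha\beta-\rho^2)/2$. All coefficients of $p_s$ are positive, so $p_\sigma>0$ on $[0,\infty)$ by the monotonicity of (12). Thus $\rho_B\ge\min\{m/4,\rho_0\}$.

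If $\sigma^2\le m\ell/4$, then $\rho_0\le\sigma^2/\ell\le m/4$, so $\rho_B=\rho_0$. Since $-\rho_0$ is an eigenvalue of $J(\Lambda)$, the costs $\frac\ell2|\cdot|^2$ attain the gain $1/\rho_0$ at zero frequency. □

The number $\rho_0$ appears in the Rusten–Winther eigenvalue bounds for saddle-point matrices [21]. When $\sigma^2\le m\ell/4$, this static quantity also determines the worst-case gain of the nonlinear dynamics. Unlike the decay estimate of [6], the result does not deteriorate as the largest singular value of $S$ grows.

The bound in [1, Theorem 5.1] is nonincreasing in $K$. Our last example shows that the gain need not be, even for scalar agents with quadratic costs.

**Harmful Augmentation:** Let $S$ have rows $s_1^{\mathsf T}=(0,1,-1)$ and $s_2^{\mathsf T}=(1,1,-1)$. Take unit time constants, $\Lambda=2I$ and $M=\mathrm{diag}(m_1,1,1)$ with $0\le m_1\le1$. For $v=(1,0,0)^{\mathsf T}$ we have $Qv=v+s_1$, so $v$ is not a mode. By Corollary 4.4(i), $\rho_\star>0$ when $m_1=0$. Hence, for $K=0$, the primal gain is bounded by a constant $\gamma_0$ independent of $m_1$.

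Now take $m_1>0$, $f_i=\frac{m_i}2|\cdot|^2$ and $K=\mathrm{diag}(k,1/k)$. Since $X(1)v=-s_1$ and $s_1^{\mathsf T}v=0$,
$$(M+S^{\mathsf T}KS+\mathrm jX(1))\Big(v+\frac{\mathrm j}{2k}s_1\Big)=m_1v+O(1/k).$$
The gain is at most $1/m_1$ by [1], so it tends to $1/m_1$ as $k\to\infty$. For small $m_1$, this exceeds $\gamma_0$ by an arbitrarily large factor.

## VI. Conclusions

For convex costs and agents of dimension at least two, we have determined the worst-case incremental $L_2$-gain of the primal-dual algorithm from primal disturbances to primal states. Under the hypotheses of Theorem 5.1, one eigenvalue test also covers augmentation and collocated dual channels, and Huber costs attain the worst case. For costs with Lipschitz gradients, the bound $1/m_{\min}$ is sharp only when a mode of the network is confined to its least convex agents.

Outside the cases in Corollaries 4.4 and 5.2, we have not determined the exact worst-case gain for scalar agents or around the optimizer. Exact gains for non-collocated channels, such as the map from $w_d$ to $x$, are also left open.

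## References

[1] J. W. Simpson-Porco, "Input/output analysis of primal-dual gradient algorithms," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," arXiv:1709.06986.

[4] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182.

[5] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, "The role of convexity on saddle-point dynamics: Lyapunov function and robustness," arXiv:1608.08586.

[6] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825.

[7] P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, "Distributed and time-varying primal-dual dynamics via contraction analysis," arXiv:2003.12665.

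[8] X. Chen and N. Li, "Exponential stability of primal-dual gradient dynamics with non-strong convexity," arXiv:1905.00298.

[9] M. Li and M. Nagahara, "Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions," arXiv:2410.02192.

[10] M. Li, L. Zhu, and M. Nagahara, "A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems," arXiv:2604.15624.

[11] "Absolute contractivity of dissipative Hamiltonian systems," arXiv:2612.30025.

[12] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks I," *Quarterly of Applied Mathematics*, vol. 22, 1964.

[13] R. N. Shorten and K. S. Narendra, "On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form," *IEEE Transactions on Automatic Control*, vol. 48, no. 4, 2003.

[14] Y. Kouhi, N. Bajcinca, J. Raisch, and R. Shorten, "On the quadratic stability of switched linear systems associated with symmetric transfer function matrices," *Automatica*, vol. 50, 2014.

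[15] S. Yamamoto and H. Kimura, "On structured singular values of reciprocal matrices," in *American Control Conference*, 1995.

[16] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992.

[17] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Mathematical Programming*, vol. 145, 2014.

[18] J. C. Willems, *The Analysis of Feedback Systems*. MIT Press, 1971.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, pp. 7–10, 1996.

[21] T. Rusten and R. Winther, "A preconditioned iterative method for saddlepoint problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 13, 1992.
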